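\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\softmax}{\mathrm{softmax}}
\newcommand{\pos}{\mathrm{pos}}
\newcommand{\sym}{\mathrm{sym}}

\title{A Sharp Positional-Symbolic Exclusion Principle\\ for Attention Weights at Any Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attention head can select a token by its location or by its content. Urrutia et al.\ proved an exclusion principle for these two behaviors: if permuting a fixed set of key vectors leaves the logits nearly invariant and nearly equivariant, then the logits have small variance. We prove an exclusion principle for the attention weights themselves, valid in every layer of every architecture. Shuffle a context of $m$ tokens, and let $p$ and $q$ be the distributions of the attended position and of the attended token. We show that $H(p)+H(q)$ exceeds $\log m$ plus the mean attention entropy by an explicit remainder, proportional to the product of the head's mean squared distances to the positional and to the symbolic heads. Equality in the leading inequality therefore characterizes the pure heads, and near equality forces near purity, with constants independent of $m$. We determine the optimal coefficient of the remainder for diffuse attention. At the opposite extreme, we prove that a head tied to no position and to no token satisfies $e^{H(p)}e^{H(q)}\ge(e-o(1))m$, where the constant $e$ is optimal. A fixed-input version recovers the original principle as a high-temperature limit, and averaging over orderings improves its constant by a factor of two.
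\end{abstract}

\section{Introduction}

\begin{quote}
``One can view the world with the $p$-eye and one can view it with the $q$-eye, but if one tries to open both eyes at once, one goes mad.''
\end{quote}
\hfill --- \textit{Wolfgang Pauli, letter to Werner Heisenberg, 1926 (translated).}

\medskip
When the tokens of a prompt are reordered, the attention of a head may stay at the same positions, or it may follow the tokens. Urrutia et al.~\cite{source} call these behaviors \emph{positional} and \emph{symbolic}. Their exclusion principle bounds the variance of the logits by the sum of two mean squared defects, one for each behavior. It is used to explain why heads that score highly on both behaviors attend almost uniformly \cite{source,followup}.

That explanation needs more than a bound on logit variance. Consider a retrieval head that gives logit $2\log m$ to one of $m$ tokens and logit $0$ to the others. Its symbolic defect is zero and its positional defect is at most $8(\log m)^2/m$. By these measures it is nearly positional as well as symbolic, yet it puts weight at least $1-1/m$ on one token. Depth raises a second difficulty. The principle permutes a fixed collection of key vectors, whereas reordering a prompt changes the key vectors of every layer after the first.

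This leads to three questions:
\begin{itemize}
\item Is there an exclusion principle for attention weights that holds at every depth?
\item Which heads attain it, and must a head that nearly attains it be nearly pure?
\item How much does a head lose by mixing the two behaviors?
\end{itemize}

\noindent\textbf{Contributions.} We treat a head as an arbitrary map from orderings of the context to attention distributions, and obtain the following answers.
\begin{enumerate}
\item We prove an entropic exclusion principle with an explicit remainder (Theorem~\ref{thm:main}). The remainder vanishes exactly on pure heads and gives a stability estimate whose constant does not depend on the context length (Corollary~\ref{cor:pure}).
\item We prove a companion inequality for one fixed input (Theorem~\ref{thm:fixed}). In the high-temperature limit, the two theorems give the principle of \cite{source} in a sharper form and at any depth, and they halve its constant on average over orderings (Corollary~\ref{cor:logits}).
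\item We show that the coefficient $1/2$ of the remainder for diffuse attention is optimal at every interior point of the positional-symbolic plane (Theorem~\ref{thm:additive}). The leading inequality is tight to within one nat at every level of focus (Theorem~\ref{thm:last}).
\item We prove that a hard-attention head with both scores near zero loses at least $1-o(1)$ nats (Theorem~\ref{thm:hard}). Attending to the last occurrence of a symbol attains this value.
\end{enumerate}

\subsection{Related Work}

\paragraph{Positional and symbolic heads.} The closest work is \cite{source}, from which we take the two behaviors and the idea of testing them by permutations. It builds on the study of rotary encodings (RoPE) by Barbero et al.~\cite{barbero}. The sequel \cite{followup} studies how pure heads emerge during training and how they generalize in length, and it uses the exclusion principle in its original form. Wu, Du and Peng \cite{wu} prove a different trade-off, between stable token preferences and sensitivity to adjacent positions, for RoPE scores with fixed queries and keys. Han and Ji \cite{han} observe that trained logits are often close to the sum of a positional and a semantic term. Heads of this form are extremal in Theorem~\ref{thm:additive}.

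\paragraph{Entropy inequalities.} Without its remainder, Theorem~\ref{thm:main} is a short consequence of standard properties of entropy. That part has the form of an entropic uncertainty relation \cite{mu}, and it is a permutation analogue of the information-usage argument of Russo and Zou \cite{rz}. A term $1-1/N$, comparable to our one nat, is familiar from selecting the best of $N$ independent samples \cite{beirami}, where the selected index is uniform. Our proofs use three classical tools, which we rederive: the scalar inequality behind Kemperman's proof of Pinsker's inequality \cite{kemperman}, moment formulas for permutation statistics in the style of Hoeffding \cite{hoeffding}, and the product formula for rook placements on Ferrers boards \cite{gjw}.

\medskip
The main new results are (\textit{i}) the remainder in Theorem~\ref{thm:main}, with its optimal limiting coefficient, and (\textit{ii}) the bound of Theorem~\ref{thm:hard}, which covers every selection rule. We know of no earlier version of either.

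\section{Preliminaries}

The query sits at position $n$ and attends to $m=n-1\ge3$ earlier tokens. As in \cite{source}, the logit of the query with itself is left out. An ordering $\pi\in S_m$ puts token $\pi(j)$ at position $j$, and $\E$ denotes the average over a uniform $\pi$. We write $\mathcal P_m$ for the probability simplex, $\|\cdot\|$ for the Euclidean norm, $H$ for Shannon entropy and $\KL$ for relative entropy. Logarithms are natural. For $v\in\R^m$, $\Var(v)$ is the variance of a uniformly chosen coordinate.

\begin{definition}[Attention map]
An \emph{attention map} is any function $w\colon S_m\to\mathcal P_m$. Here $w_j(\pi)$ is the weight on position $j$ under the ordering $\pi$. The weight on token $k$ is $\hat w_k(\pi)=w_{\pi^{-1}(k)}(\pi)$. The map is \emph{hard} if every $w(\pi)$ is a point mass.
\end{definition}

\noindent\textbf{Heads as attention maps.} Fix a model, a prompt and a head in any layer. Running the model on each reordered prompt gives logits $\lambda(\pi)\in\R^m$, and hence the map $w=\softmax(\lambda)$. We define $\hat\lambda$ in the same way as $\hat w$. Blocks of text may replace tokens, with $w_j$ the share of attention on the $j$-th block. The setting of \cite{source} is the special case
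\begin{equation}\label{eq:first}
\lambda_j(\pi)=L(x_n,n,x_{\pi(j)},j),
\end{equation}
with a logit function $L$ and fixed vectors $x_1,\dots,x_n$. We call such heads \emph{first-layer} heads.

\medskip
\noindent\textbf{The original principle.} For a base ordering $\sigma$, put
\[
\Delta_\pos(\sigma)=\tfrac1m\E\|\lambda(\pi)-\lambda(\sigma)\|^2,\qquad
\Delta_\sym(\sigma)=\tfrac1m\E\|\hat\lambda(\pi)-\hat\lambda(\sigma)\|^2 .
\]
Under \eqref{eq:first} and for $\sigma=\mathrm{id}$, these are the quantities $\|\delta^\pos\|_2^2/(m!\,m)$ and $\|\delta^\sym\|_2^2/(m!\,m)$ of \cite{source}. Theorem~1 of that paper states that
\begin{equation}\label{eq:source}
\Var(\lambda(\mathrm{id}))\le\Delta_\pos(\mathrm{id})+\Delta_\sym(\mathrm{id}).
\end{equation}

\section{Positional versus Symbolic attention at any depth}\label{sec:main}

The proofs of all results are in the Appendix.

\subsection{Definitions}

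\begin{definition}[Pure maps and profiles]
An attention map is \emph{positional} if $w(\pi)$ does not depend on $\pi$, and \emph{symbolic} if $\hat w(\pi)$ does not depend on $\pi$. It is \emph{pure} if it is one of the two. Its \emph{position profile} and \emph{token profile} are $p=\E w$ and $q=\E\hat w$.
\end{definition}

We measure concentration by
\[
h=\E H(w),\qquad \kappa=\E\|w\|^2,\qquad \tau=\max_{\pi,j}w_j(\pi).
\]
Both $\kappa$ and $\tau$ lie in $[1/m,1]$. The \emph{focus} $\log m-h$ is the mean relative entropy of $w$ from uniform attention.

\begin{definition}[Defects and scores]
The positional and symbolic \emph{defects} and \emph{scores} are
\begin{align*}
I_\pos&=\E\,\KL(w\,\|\,p)=H(p)-h, & s_\pos&=\|p\|^2/\kappa,\\
I_\sym&=\E\,\KL(\hat w\,\|\,q)=H(q)-h, & s_\sym&=\|q\|^2/\kappa .
\end{align*}
\end{definition}

For any fixed $p'\in\mathcal P_m$ we have $\E\,\KL(w\|p')=I_\pos+\KL(p\|p')$. So $I_\pos$ is the divergence from the best positional approximation of the head, and likewise for $I_\sym$. The score $s_\pos$ is the normalized mean inner product of the attention patterns on two independent shuffles, and $s_\sym$ is the same quantity after aligning the tokens. They are analogues, over all orderings, of the swap-based cosine scores in \cite{source}. The mean squared distances to the two pure classes are
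\begin{equation}\label{eq:PS}
P=\E\|w-p\|^2=\kappa(1-s_\pos),\qquad S=\E\|\hat w-q\|^2=\kappa(1-s_\sym).
\end{equation}

\subsection{The exclusion principle for attention weights}

Define the \emph{excess} of the two defects over the focus by
\[
D=I_\pos+I_\sym-(\log m-h)=H(p)+H(q)-h-\log m .
\]

\begin{theorem}[Exclusion principle with remainder]\label{thm:main}
Every attention map satisfies
\[
\log m-h\;\le\;I_\pos+I_\sym-\frac{\kappa\,(1-s_\pos)(1-s_\sym)}{2+6\sqrt\tau}.
\]
In particular, $D\ge\frac18\kappa(1-s_\pos)(1-s_\sym)$.
\end{theorem}

Thus, if both defects are small, the weights are close to uniform in relative entropy, whatever the context length. For the retrieval head of the Introduction, $I_\sym=0$ and $I_\pos=\log m-o(1)$, so the new defects register its concentration. The remainder then describes the heads whose defects are as small as their focus allows.

\begin{corollary}[Extremal and nearly extremal heads]\label{cor:pure}
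For every attention map:
\begin{enumerate}
\item[(a)] $D=0$ if and only if the map is pure;
\item[(b)] $\min\{\E\|w-p\|^2,\ \E\|\hat w-q\|^2\}\le\max\{32D,\ 1/m\}$;
\item[(c)] $s_\pos+s_\sym\le1+1/(m\kappa)$.
\end{enumerate}
\end{corollary}

\subsection{A fixed input, and the return to logits}

There is also a principle for the attention pattern on a single input. Write $H_\alpha(a)=\frac1{1-\alpha}\log\sum_ja_j^\alpha$ for the R\'enyi entropy.

\begin{theorem}[Fixed-input exclusion]\label{thm:fixed}
Let $w$ be an attention map with positive weights. Fix $\sigma\in S_m$ and $\alpha\in(0,1)$, and put $a=w(\sigma)$ and $\hat a=\hat w(\sigma)$. Then
\[
\log m-(1-\alpha)H_\alpha(a)-\alpha H_{1-\alpha}(a)\;\le\;(1-\alpha)\,\E\,\KL(w\,\|\,a)+\alpha\,\E\,\KL(\hat w\,\|\,\hat a).
\]
\end{theorem}

Applying the two theorems to $\softmax(\varepsilon\lambda)$ and letting $\varepsilon\to0$ gives statements about logits.

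\begin{corollary}[Logit variance]\label{cor:logits}
For every function $\lambda\colon S_m\to\R^m$:
\begin{enumerate}
\item[(a)] $\Var(\lambda(\sigma))\le\frac12\big(\sqrt{\Delta_\pos(\sigma)}+\sqrt{\Delta_\sym(\sigma)}\big)^2$ for every $\sigma$;
\item[(b)] $\E_\sigma\Var(\lambda(\sigma))\le\frac12\,\E_\sigma\big[\Delta_\pos(\sigma)+\Delta_\sym(\sigma)\big]$ for uniform $\sigma$.
\end{enumerate}
Both bounds are attained by first-layer heads, with any ratio between the two defects.
\end{corollary}

Part (a) implies \eqref{eq:source}, and is strictly stronger when the two defects differ. Part (b) halves the constant for a randomly ordered input.

\section{Canonical heads and optimality}\label{sec:canonical}

\paragraph{Additive heads.} The simplest way to combine the two behaviors is to add a positional logit to a symbolic one, so that $\lambda_j(\pi)=f_j+g_{\pi(j)}$. These first-layer heads show that the constant $2$ in Theorem~\ref{thm:main} cannot be lowered, whatever the two scores are.

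\begin{theorem}\label{thm:additive}
For every $(s,s')\in(0,1)^2$ there are additive heads such that, as $m\to\infty$,
\[
\tau\to0,\qquad(s_\pos,s_\sym)\to(s,s'),\qquad\frac{D}{\kappa(1-s_\pos)(1-s_\sym)}\to\frac12 .
\]
\end{theorem}

\paragraph{Last-match heads.} Fix a set of $b$ tokens, regarded as the matches of the query, and let $1\le k\le b\le m$. The \emph{$(b,k)$ last-match map} attends uniformly to the $k$ matches closest to the query. For $k=b$ it is symbolic retrieval. For $k=1$ it is the pattern required by the partial induction task of \cite{source}. In that case it is the limit, as $\beta\to\infty$, of additive heads with logits $\beta j+\beta m\,\mathbf 1[\pi(j)\text{ is a match}]$.

\begin{theorem}\label{thm:last}
The $(b,k)$ last-match map has $h=\log k$, $H(q)=\log b$ and $D\le1$. For $k=1$ it also has $s_\pos\le b/m$ and $s_\sym=1/b$.
\end{theorem}

The pairs $(\log k,\log b)$ come within a constant of every point of the feasible range $0\le h\le H(q)\le\log m$. So the inequality $H(p)+H(q)\ge\log m+h$ describes the whole trade-off up to an absolute constant.

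\section{On the cost of mixing in hard attention}\label{sec:hard}

Theorem~\ref{thm:main} has the optimal coefficient for diffuse attention. A different argument gives the optimal coefficient for hard attention. Put
\[
\gamma_m=1-\frac{\log(m-1)}{2(m-2)},
\]
so that $\frac12\le\gamma_m<1$ and $\gamma_m\to1$.

\begin{theorem}[The cost of mixing]\label{thm:hard}
Every attention map satisfies
\[
H(p)+H(q)\;\ge\;\log m+\gamma_m(1-\|p\|)(1-\|q\|).
\]
In particular, every hard map has $D\ge\gamma_m(1-\sqrt{s_\pos})(1-\sqrt{s_\sym})$.
\end{theorem}

The numbers $e^{H(p)}$ and $e^{H(q)}$ count the positions and the tokens that a head effectively visits across orderings. For a pure hard head their product is exactly $m$. By Theorem~\ref{thm:hard}, along any sequence of heads with $\|p\|\to0$ and $\|q\|\to0$,
\[
e^{H(p)}\,e^{H(q)}\ge(e-o(1))\,m .
\]
By Theorem~\ref{thm:last}, the $(b,1)$ last-match maps attain this bound whenever $b\to\infty$ and $b/m\to0$. Hence the factor $e$ is optimal, and $\gamma_m$ cannot be replaced by a sequence with limit above $1$. No deeper computation can do asymptotically better than attending to the last match.

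\section{Conclusions and future directions}

Positional and symbolic behavior exclude each other at the level of attention weights, in every layer. The two defects of a head must add up to at least its focus, and only pure heads meet this bound. The extra cost of mixing has an explicit lower bound, whose coefficient is asymptotically optimal for both diffuse and hard attention.

Some questions remain. The best coefficient valid for all maps in Theorem~\ref{thm:main} lies between $1/8$ and $1/2$, and we have not determined it. We also do not know whether hard maps satisfy $D\ge(1-s_\pos)(1-s_\sym)$, which would sharpen Theorem~\ref{thm:hard} at intermediate scores. Finally, the entropies and scores used here can be estimated from shuffled prompts. We have run no experiments, and it would be interesting to measure how close trained heads come to these bounds.

\appendix

\section{Proofs of Section~\ref{sec:main}}

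\subsection{Two classical lemmas}

Let $d(x,y)=x\log(x/y)-x+y$ for $x\ge0$ and $y>0$, and set $d(0,0)=0$. In every use below, $y=0$ implies $x=0$.

\begin{lemma}\label{lem:scalar}
$(x-y)^2\le\frac23(x+2y)\,d(x,y)$.
\end{lemma}
\begin{proof}
For $y>0$, Taylor's formula gives
\[
d(x,y)=\frac{(x-y)^2}2\int_0^1\frac{2(1-s)}{y+s(x-y)}\,ds .
\]
The density $2(1-s)$ has mean $1/3$, so by Jensen's inequality the integral is at least $3/(x+2y)$.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $a$ be an $m\times m$ matrix with zero row and column sums, and let $X=\sum_ja_{j\pi(j)}$. Then
\[
\E X^2=\frac1{m-1}\sum_{j,k}a_{jk}^2,\qquad \E X^3=\frac m{(m-1)(m-2)}\sum_{j,k}a_{jk}^3 .
\]
\end{lemma}
\begin{proof}
The entries outside row $i$ and column $k$ sum to $a_{ik}$. Hence $\E X^2=\big(\frac1m+\frac1{m(m-1)}\big)\sum a_{jk}^2$.

For $i\ne j$ and $k\ne l$, the entries outside rows $i,j$ and columns $k,l$ sum to $a_{ik}+a_{il}+a_{jk}+a_{jl}$. Multiply this by $a_{ik}a_{jl}$ and sum over $i\neq j$ and $k\neq l$. Each of the four terms contributes $\sum a_{jk}^3$. Splitting $X^3$ according to the number of distinct rows now gives
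\[
\E X^3=\Big(\frac1m+\frac3{m(m-1)}+\frac4{m(m-1)(m-2)}\Big)\sum_{j,k}a_{jk}^3 ,
\]
which is the stated value.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We split $D$ into two parts. The first controls how far $w$ is from a sum of a positional and a symbolic term. The second controls how far its conditional mean is from a product of such terms. Only pure maps have both forms.

Define the matrices
\[
\phi_{jk}=\E[w_j\mid\pi(j)=k],\qquad z_{jk}=m\,p_jq_k .
\]
Then $0\le\phi_{jk}\le\tau$. Both $\phi/m$ and $z/m$ are probability distributions on pairs $(j,k)$ with marginals $p$ and $q$. For matrices, put $\langle a,b\rangle_*=\frac1m\sum_{j,k}a_{jk}b_{jk}$, with norm $\|\cdot\|_*$. The centered versions of $p,q,\phi,z$ are
\[
\tilde p_j=p_j-\tfrac1m,\qquad \tilde q_k=q_k-\tfrac1m,\qquad
\tilde\phi_{jk}=\phi_{jk}-p_j-q_k+\tfrac1m,\qquad \tilde z_{jk}=m\,\tilde p_j\tilde q_k .
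\]
The matrix $\tilde\phi$ has zero row and column sums, and $\tilde z-\tilde\phi=z-\phi$.

\paragraph{Step 1: splitting the excess.} Let
\[
D_1=\E\sum_jd\big(w_j,\phi_{j\pi(j)}\big),\qquad D_2=\frac1m\sum_{j,k}d(\phi_{jk},z_{jk}).
\]
Both are nonnegative, and in both the linear terms of $d$ cancel. Therefore
\[
D_1=H(\phi/m)-\log m-h,\qquad D_2=H(p)+H(q)-H(\phi/m),\qquad D=D_1+D_2 .
\]

\paragraph{Step 2: an identity for the remainder.} Let $e_j=w_j-\phi_{j\pi(j)}$, and put $A=\|\tilde\phi\|_*^2$ and $R=\E\|e\|^2$. In the decomposition
\[
w_j=\tfrac1m+\tilde p_j+\tilde q_{\pi(j)}+\tilde\phi_{j\pi(j)}+e_j ,
\]
the five terms are orthogonal for the inner product $\E\sum_j$. This follows from $\E[e_j\mid\pi(j)]=0$ and from the centering. Thus $\kappa=\frac1m+\|\tilde p\|^2+\|\tilde q\|^2+A+R$, and \eqref{eq:PS} gives
\begin{equation}\label{eq:anova}
P=\|\tilde q\|^2+A+R,\qquad S=\|\tilde p\|^2+A+R .
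\end{equation}
Hence $PS=\|\tilde p\|^2\|\tilde q\|^2+(A+R)(\kappa-\frac1m)$. Put $t=1/(m\kappa)\in(0,1]$. Since $\|\tilde z\|_*^2=m\|\tilde p\|^2\|\tilde q\|^2$, we have $PS/\kappa=t\|\tilde z\|_*^2+(1-t)(A+R)$. Substituting $\tilde z=\tilde\phi+(z-\phi)$ yields
\begin{equation}\label{eq:identity}
\frac{PS}\kappa=A+(1-t)R+t\|z-\phi\|_*^2+2t\langle\tilde\phi,z-\phi\rangle_* .
\end{equation}

\paragraph{Step 3: the terms controlled by $D_1$.} We claim that
\begin{equation}\label{eq:D1}
R\le2\tau D_1,\qquad A\le(2+2\tau)D_1 .
\end{equation}
The first bound is Lemma~\ref{lem:scalar}, since $w_j$ and $\phi_{jk}$ are at most $\tau$.

For the second, let $Y=\sum_j\phi_{j\pi(j)}$, which is positive for every $\pi$. Since $\sum_jw_j=1$, the log-sum inequality gives $D_1\ge\E\,d(1,Y)$. Lemma~\ref{lem:scalar} then gives
\[
\E\frac{(Y-1)^2}{1+2Y}\le\frac23D_1 .
\]
Now $Y-1=\sum_j\tilde\phi_{j\pi(j)}$. By Lemma~\ref{lem:moments}, $\mu_2:=\E(Y-1)^2=\frac m{m-1}A$. Both $p_j$ and $q_k$ are at least $\phi_{jk}/m$, so $\tilde\phi_{jk}\le(1-\frac2m)\tau+\frac1m$. Lemma~\ref{lem:moments} therefore also gives
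\[
\mu_3:=\E(Y-1)^3\le\Big(\tau+\frac1{m-2}\Big)\mu_2 .
\]
By the Cauchy--Schwarz inequality,
\[
\mu_2^2\le\E\frac{(Y-1)^2}{1+2Y}\cdot\E\big[(Y-1)^2(1+2Y)\big]\le\frac23D_1(3\mu_2+2\mu_3).
\]
It follows that
\[
A\le\frac{m-1}m\Big(2+\frac{4\tau}3+\frac4{3(m-2)}\Big)D_1\le\Big(2+\frac{4\tau}3+\frac2{3m}\Big)D_1\le(2+2\tau)D_1 ,
\]
where we used $(m-1)/(m-2)\le2$ and $1/m\le\tau$. This proves \eqref{eq:D1}.

\paragraph{Step 4: the terms controlled by $D_2$.} We have $\phi_{jk}\le1\le m\kappa$ and $z_{jk}\le m\|p\|\|q\|\le m\kappa$. Lemma~\ref{lem:scalar} gives
\begin{equation}\label{eq:D2}
t\|z-\phi\|_*^2\le2D_2 .
\end{equation}
For the cross term, fix an entry $(j,k)$, drop the indices from the matrices, and write $\delta=d(\phi,z)$. We claim that
\begin{equation}\label{eq:cross}
2\tilde\phi\,(z-\phi)\le\sqrt\tau\,(\tilde\phi^2+2\delta)+\tfrac83\tau\delta .
\end{equation}
Note first that $2|\tilde\phi|\sqrt{2\tau\delta}\le\sqrt\tau(\tilde\phi^2+2\delta)$. There are three cases.
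\begin{itemize}
\item If $z\le\phi$, Lemma~\ref{lem:scalar} gives $|z-\phi|\le\sqrt{2\tau\delta}$, and \eqref{eq:cross} follows.
\item If $z>\phi$ and $\tilde\phi\le0$, the left side of \eqref{eq:cross} is nonpositive.
\item Suppose $x:=z-\phi>0$ and $\tilde\phi>0$. Lemma~\ref{lem:scalar} gives $x^2\le2\tau\delta+\frac43\delta x$, so $x\le\sqrt{2\tau\delta}+\frac43\delta$. Moreover $p_j+q_k\ge2\sqrt{z/m}\ge2\sqrt{\phi/m}$, so
\[
\tilde\phi\le\big(\sqrt\phi-\sqrt{1/m}\big)^2\le\max\{\phi,1/m\}\le\tau .
\]
These two bounds give \eqref{eq:cross}.
\end{itemize}
Summing over entries,
\begin{equation}\label{eq:crosssum}
2\langle\tilde\phi,z-\phi\rangle_*\le\sqrt\tau\,A+\big(2\sqrt\tau+\tfrac83\tau\big)D_2 .
\end{equation}

\paragraph{Step 5: conclusion.} Insert \eqref{eq:D1}, \eqref{eq:D2} and \eqref{eq:crosssum} into \eqref{eq:identity}:
\[
\frac{PS}\kappa\le\big[2+2\tau+t\sqrt\tau(2+2\tau)+2(1-t)\tau\big]D_1+\big[2+2\sqrt\tau+\tfrac83\tau\big]D_2 .
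\]
Since $\tau\le\sqrt\tau\le1$, each bracket is at most $2+6\sqrt\tau$. Finally, $PS/\kappa=\kappa(1-s_\pos)(1-s_\sym)$ by \eqref{eq:PS}. \qed

\subsection{Proof of Corollary~\ref{cor:pure}}

(a) If $D=0$, then $PS=0$ by Theorem~\ref{thm:main}, so the map is pure. Conversely, a positional map has $H(p)=h$ and uniform $q$, so $D=0$. The symbolic case is the same with $p$ and $q$ exchanged.

(c) By \eqref{eq:anova}, $P+S\ge\kappa-1/m$. Divide by $\kappa$ and use \eqref{eq:PS}.

(b) If $\kappa<2/m$, then $P=\kappa-\|p\|^2<1/m$. Otherwise $\max\{P,S\}\ge(\kappa-1/m)/2\ge\kappa/4$, and $PS\le8\kappa D$ gives $\min\{P,S\}\le32D$. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

For each $\pi$, the log-sum inequality gives
\[
(1-\alpha)\KL(w\|a)+\alpha\KL(\hat w\|\hat a)=\sum_jw_j\log\frac{w_j}{a_j^{1-\alpha}\hat a_{\pi(j)}^{\alpha}}\ge-\log\sum_ja_j^{1-\alpha}\hat a_{\pi(j)}^\alpha .
\]
Average over $\pi$ and apply Jensen's inequality. Since $\hat a$ is a rearrangement of $a$, the resulting lower bound is
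\begin{equation}\label{eq:renyi}
\log m-\log\sum_ja_j^{1-\alpha}-\log\sum_ja_j^{\alpha}.
\end{equation}
This equals $\log m-\alpha H_{1-\alpha}(a)-(1-\alpha)H_\alpha(a)$. \qed

\subsection{Proof of Corollary~\ref{cor:logits}}

For fixed $u,v\in\R^m$, Taylor expansion at $\varepsilon=0$ gives
\begin{align*}
\KL\big(\softmax(\varepsilon u)\,\|\,\softmax(\varepsilon v)\big)&=\tfrac{\varepsilon^2}2\Var(u-v)+O(\varepsilon^3),\\
\log\sum_j\softmax(\varepsilon u)_j^\alpha&=(1-\alpha)\log m-\tfrac{\varepsilon^2}2\alpha(1-\alpha)\Var(u)+O(\varepsilon^3).
\end{align*}
Also $\Var(u-v)\le\|u-v\|^2/m$. Take $w=\softmax(\varepsilon\lambda)$.

(a) The quantity \eqref{eq:renyi} equals $\varepsilon^2\alpha(1-\alpha)\Var(\lambda(\sigma))+O(\varepsilon^3)$. Comparing terms of order $\varepsilon^2$ in Theorem~\ref{thm:fixed} gives
\[
2\Var(\lambda(\sigma))\le\frac{\Delta_\pos(\sigma)}\alpha+\frac{\Delta_\sym(\sigma)}{1-\alpha}.
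\]
Take the infimum over $\alpha$. For equality, take $c\in\R^m$, $\alpha\in[0,1]$ and $\lambda_j(\pi)=(1-\alpha)c_j+\alpha c_{\pi(j)}$. At $\sigma=\mathrm{id}$ the defects are $2\alpha^2\Var(c)$ and $2(1-\alpha)^2\Var(c)$.

(b) We have $\log m-h=\frac{\varepsilon^2}2\E\Var(\lambda)+O(\varepsilon^3)$. With $\bar\lambda=\E\lambda$,
\[
I_\pos\le\E\,\KL\big(w\,\|\,\softmax(\varepsilon\bar\lambda)\big)\le\frac{\varepsilon^2}{2m}\E\|\lambda-\bar\lambda\|^2+O(\varepsilon^3)=\frac{\varepsilon^2}4\E_\sigma\Delta_\pos(\sigma)+O(\varepsilon^3).
\]
The same holds for $I_\sym$, and Theorem~\ref{thm:main} gives the claim. For $\lambda_j(\pi)=f_j+g_{\pi(j)}$, the defects are $2\Var(g)$ and $2\Var(f)$, while $\E\Var(\lambda)=\Var(f)+\Var(g)$. So equality holds. \qed

\section{Proofs of Section~\ref{sec:canonical}}

\subsection{Proof of Theorem~\ref{thm:additive}}

Put $a=1/s'$ and $b=1/s$. Choose vectors $u,v\in[1/C,C]^m$, with $C$ independent of $m$, whose coordinates have mean $1$ and mean squares $a_m\to a$ and $b_m\to b$. For example, give $\lfloor m/(4a-3)\rfloor$ coordinates of $u$ the value $2a-1$ and the rest the value $1/2$, then rescale to mean $1$. Construct $v$ in the same way from $b$. The logits $\log u_j+\log v_{\pi(j)}$ give
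\[
w_j=\frac{u_jv_{\pi(j)}}{mZ},\qquad Z=\frac1m\sum_ju_jv_{\pi(j)}\in[C^{-2},C^2].
\]
Thus $\tau\le C^4/m$. We have $\E Z=1$, and Lemma~\ref{lem:moments} gives $\E(Z-1)^2=(a_m-1)(b_m-1)/(m-1)$.

Since $Z$ is bounded away from $0$ and tends to $1$ in probability, $mp_j=u_j+o(1)$ and $mq_k=v_k+o(1)$ uniformly, and $m\kappa\to ab$. Hence $s_\pos\to1/b=s$ and $s_\sym\to1/a=s'$, and
\[
m\,\kappa(1-s_\pos)(1-s_\sym)\to(a-1)(b-1).
\]

By Gibbs' inequality, $H(p)\le-\sum_jp_j\log(u_j/m)$ and $H(q)\le-\sum_kq_k\log(v_k/m)$. Therefore
\[
D\le\E\sum_jw_j\log\frac{m\,w_j}{u_jv_{\pi(j)}}=-\E\log Z=\E\,d(1,Z).
\]
We use the bounded-differences inequality for permutations \cite{mcd}: if $F\colon S_m\to\R$ changes by at most $c$ when two entries are swapped, then $\Prob(|F-\E F|\ge x)\le2e^{-x^2/(2mc^2)}$. For $Z$ we may take $c=C^2/m$, so $\Prob(|Z-1|\ge m^{-1/4})=o(1/m)$. Outside this event $d(1,Z)=(\frac12+o(1))(Z-1)^2$, and on it $d(1,Z)$ is bounded. Thus
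\[
mD\le\tfrac12(a-1)(b-1)+o(1).
\]
Since $\tau\to0$, Theorem~\ref{thm:main} gives the matching lower bound. \qed

\subsection{Proof of Theorem~\ref{thm:last}}

Clearly $h=\log k$. By symmetry, $q$ is uniform on the $b$ matches.

The positions of the matches form a uniform $b$-subset of $\{1,\dots,m\}$. The $i$-th closest of them is at mean distance $i(m+1)/(b+1)$ from the query. The distance of the attended position therefore has mean
\[
\mu=\frac{k+1}2\cdot\frac{m+1}{b+1}\le\frac{km}b .
\]
A random variable on the positive integers with mean $\mu$ has entropy at most that of the geometric law with the same mean, which is at most $1+\log\mu$. Hence
\[
D\le1+\log(km/b)+\log b-\log k-\log m=1 .
\]
For $k=1$ we have $\kappa=1$, so $s_\sym=1/b$. Each position holds a match with probability $b/m$, so $s_\pos=\|p\|^2\le\max_jp_j\le b/m$. \qed

\section{Proofs of Section~\ref{sec:hard}}

We first reduce Theorem~\ref{thm:hard} to hard additive maps by concavity. We then analyze those maps by revealing the ordering one cell at a time.

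\subsection{Reduction to additive rules}

\begin{lemma}\label{lem:concave}
For $\gamma\in[0,1]$, the function $\Phi(p,q)=H(p)+H(q)-\gamma(1-\|p\|)(1-\|q\|)$ is concave on $\mathcal P_m\times\mathcal P_m$.
\end{lemma}
\begin{proof}
By continuity it suffices to treat positive $p,q$. Differentiate twice in a direction $(u,v)$ with $\sum_ju_j=\sum_kv_k=0$. Put $x=\|p\|$, $y=\|q\|$, $a^2=\sum_ju_j^2/p_j$ and $b^2=\sum_kv_k^2/q_k$, with $a,b\ge0$. Since $p_j\le x$,
\[
x''\le\frac{\|u\|^2}x\le a^2,\qquad |x'|=\frac{|\langle p,u\rangle|}x\le\frac ax\Big(\sum_jp_j^3\Big)^{1/2}\le a\sqrt x .
\]
Likewise $y''\le b^2$ and $|y'|\le b\sqrt y$. Therefore
\[
(1-y)x''+(1-x)y''-2x'y'\le a^2+b^2-(a\sqrt y-b\sqrt x)^2\le a^2+b^2 .
\]
So $\Phi''=-a^2-b^2+\gamma\big[(1-y)x''+(1-x)y''-2x'y'\big]\le0$.
\end{proof}

The profile pairs $(p,q)$ of all attention maps form a polytope, since they are a linear image of a product of simplices. By Lemma~\ref{lem:concave} with $\gamma=\gamma_m$, it suffices to prove $\Phi\ge\log m$ at its vertices.

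A vertex is the unique maximizer of
\[
\langle f,p\rangle+\langle g,q\rangle=\E\sum_jw_j\,(f_j+g_{\pi(j)})
\]
for all $(f,g)$ in some nonempty open set. Choose such a pair for which the $m^2$ sums $f_j+g_k$ are distinct. The vertex is then the profile pair of the hard map that selects the $j$ maximizing $f_j+g_{\pi(j)}$. Relabel positions and tokens by $0,\dots,m-1$ so that $f$ and $g$ are decreasing. This does not change $\Phi$. Since $p_0\le\|p\|$ and $q_0\le\|q\|$, it remains to prove, for such a map, that
\begin{equation}\label{eq:goal}
H(p)+H(q)-\log m\ge\gamma_m(1-p_0)(1-q_0).
\end{equation}

\subsection{The law of the selected cell}

Call a cell $c=(j,k)$ \emph{occupied} if $\pi(j)=k$, and let $\nu(c)=m-j-k$. List the cells in decreasing order of $f_j+g_k$, and write $c'\prec c$ if $c'$ comes earlier. The map selects the first occupied cell. Each cell $(j,k)$ comes after all other cells of the rectangle $[0,j]\times[0,k]$.

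Cut the list just after its first cell with $\nu=1$. Every earlier cell has $\nu\ge2$, because the rectangle of a cell with $\nu\le0$ contains a cell with $\nu=1$. From now on, all cells belong to this shortened list. Let $V_c$ be the probability that no cell before $c$ is occupied, and let $r_c$ be the probability that $c$ is selected.

\begin{lemma}\label{lem:hazard}
We have $V_c=\prod_{c'\prec c}\big(1-1/\nu(c')\big)$ and $r_c=V_c/\nu(c)$. In particular, some listed cell is always selected.
\end{lemma}
\begin{proof}
An initial segment of the list is a Ferrers board, with row lengths $b_0\ge b_1\ge\cdots$ and $b_j\le m-j$. Choosing $\pi(0),\pi(1),\dots$ in turn shows that exactly $\prod_j(m-j-b_j)$ permutations avoid it. Adding the next cell $c=(j,b_j)$ changes one factor from $\nu(c)$ to $\nu(c)-1$. For the last listed cell this factor becomes zero.
\end{proof}

Apart from the corner $(0,0)$, divide the cells into three classes: $\mathcal R$ in row $0$, $\mathcal C$ in column $0$, and $\mathcal I$ with $j,k\ge1$. Let $\rho_{\mathcal R},\rho_{\mathcal C},\rho_{\mathcal I}$ be the probabilities that the selected cell lies in each class. Put $\psi(\nu)=\nu\log(1+1/\nu)$.

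\begin{lemma}\label{lem:cells}
$H(p)+H(q)-\log m\ge\rho_{\mathcal R}\rho_{\mathcal C}+\sum_{c\in\mathcal I}r_c\,\psi(\nu(c))$.
\end{lemma}
\begin{proof}
The law $r$ has marginals $p$ and $q$. By subadditivity of entropy, the left side is at least $\sum_cr_cX(c)$, where $X(c)=-\log(mr_c)$. Put
\[
\ell(c)=\log\frac{\nu(c)}{\nu(c)-1},\qquad \ell^-(c)=\log\frac{\nu(c)+1}{\nu(c)},
\]
using $\ell$ only when $\nu(c)\ge2$. Then $\ell(c)\ge1/\nu(c)\ge\ell^-(c)$ and $1/\nu(c)\ge r_c$. By Lemma~\ref{lem:hazard},
\[
X(c)=\sum_{c'\prec c}\ell(c')-\log\frac m{\nu(c)} .
\]
For $c=(j,k)$, consider the path that runs from $(0,0)$ to $(j,0)$ and then to $(j,k)$, with $c$ itself omitted. Its values of $\ell$ telescope to $\log(m/\nu(c))$. So $X(c)$ is the sum of $\ell$ over the cells that precede $c$ and are not on this path. We deduce that
\begin{equation}\label{eq:X}
X(c)\ge\sum_{\substack{c'\in\mathcal I\\ c'\preceq c}}\ell^-(c')
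+\mathbf 1[c\in\mathcal R]\sum_{\substack{c'\in\mathcal C\\ c'\prec c}}r_{c'}
+\mathbf 1[c\in\mathcal C]\sum_{\substack{c'\in\mathcal R\\ c'\prec c}}r_{c'} .
\end{equation}
For the corner, both sides vanish. If $c\in\mathcal R$, the path stays in row $0$, so every earlier cell of $\mathcal C\cup\mathcal I$ is counted in $X(c)$. The case $c\in\mathcal C$ is symmetric.

Now let $c\in\mathcal I$. The cells of its rectangle that are counted in $X(c)$ form the set $[0,j-1]\times[1,k]$. Adding $1$ to the row index maps this set bijectively onto $[1,j]\times[1,k]$, and $\ell$ at a cell equals $\ell^-$ at its image. Each remaining cell $c'\prec c$ of $\mathcal I$ lies outside the rectangle and contributes $\ell(c')\ge\ell^-(c')$. This proves \eqref{eq:X}.

Multiply \eqref{eq:X} by $r_c$ and sum over $c$. Since $\sum_{c\succeq c'}r_c=V_{c'}=\nu(c')r_{c'}$, the first term gives $\sum_{c'\in\mathcal I}r_{c'}\psi(\nu(c'))$. The other two terms count each pair in $\mathcal R\times\mathcal C$ exactly once, and give $\rho_{\mathcal R}\rho_{\mathcal C}$.
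\end{proof}

\begin{lemma}\label{lem:depth}
$\sum_{c\in\mathcal I}r_c\,\psi(\nu(c))\ge\gamma_m\,\rho_{\mathcal I}$.
\end{lemma}
\begin{proof}
On $\mathcal I$ we have $1\le\nu\le m-2$. For $1\le i\le m-2$, let $G_i$ be the sum of $r_c$ over the cells $c\in\mathcal I$ with $\nu(c)\le i$. We claim that
\begin{equation}\label{eq:dom}
G_i\le\frac i{m-2}\,\rho_{\mathcal I}.
\end{equation}
If there is no such cell, this is clear. Otherwise let $c^*$ be the first one. Take a monotone lattice path in $\mathcal I$ from $(1,1)$ to $c^*$. Its cells appear in the list in order, and $\nu$ decreases along it in unit steps from $m-2$. Hence $\nu(c^*)=i$, and $G_i\le V_{c^*}=i\,r_{c^*}$.

For consecutive cells $c',c$ of the path, Lemma~\ref{lem:hazard} gives
\[
V_c\le V_{c'}\big(1-1/\nu(c')\big)=\nu(c)\,r_{c'},
\]
so $r_c\le r_{c'}$. The $m-2-i$ cells of the path before $c^*$ all have $\nu>i$. Therefore
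\[
\rho_{\mathcal I}-G_i\ge(m-2-i)\,r_{c^*}\ge\frac{m-2-i}i\,G_i ,
\]
which is \eqref{eq:dom}.

We may assume $\rho_{\mathcal I}>0$. Given that the selected cell lies in $\mathcal I$, \eqref{eq:dom} says that its value of $\nu$ stochastically dominates the uniform law on $\{1,\dots,m-2\}$. The function $\psi$ is increasing. Using $\log(1+1/\nu)\ge2/(2\nu+1)$ twice gives
\[
\psi(\nu)\ge1-\frac1{2\nu+1}\ge1-\frac12\log\Big(1+\frac1\nu\Big).
\]
The average of the right side over $\nu=1,\dots,m-2$ telescopes to $\gamma_m$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:hard}}

We have $1-p_0=\rho_{\mathcal I}+\rho_{\mathcal C}$ and $1-q_0=\rho_{\mathcal I}+\rho_{\mathcal R}$. Since $\rho_{\mathcal I}+\rho_{\mathcal R}+\rho_{\mathcal C}\le1$,
\[
(1-p_0)(1-q_0)\le\rho_{\mathcal I}+\rho_{\mathcal R}\rho_{\mathcal C}.
\]
Lemmas~\ref{lem:cells} and~\ref{lem:depth} now give \eqref{eq:goal}, and hence the first statement. A hard map has $h=0$ and $\kappa=1$, which gives the second. \qed

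\end{document}
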